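# Active Ridge Regression and the Limits of Stratification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabato and Munos (2014) showed that in finite dimension an active learner can approach the risk of an oracle that knows where the noise is. They suggested that this extends to ridge regression in a Hilbert space. We show that the extension holds, up to constants, for each fixed partition into strata. The unrestricted oracle, however, is out of reach, even in the exponent and even on a fixed distribution. We determine the minimax label complexity up to universal constants, as a function of the accuracy, the oracle risk, the effective dimension, the number of strata and the misspecification. When the oracle risk and $\operatorname{tr}\Sigma^\gamma$ are bounded, an oracle with $m$ labels converges at rate $1/m$, while the optimal rate of a learner is $m^{-2/(2+\gamma)}$. The exponent rises to $\min\{1,3/(2+2\gamma)\}$ if the model is well specified and examples can be labeled repeatedly. Neither condition alone changes it.

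## 1 Introduction

In regression with random design, some labels are worth more than others. A *passive* learner takes labeled examples as they come. An *active* learner sees unlabeled examples for free and pays only for the labels it requests, so it can concentrate on points where both the leverage and the noise are large. Leverage can be computed from unlabeled data. The noise level cannot, and the labels spent on locating the noise are part of the cost.

Sabato and Munos (2014) showed that in $\mathbb R^d$ this part of the cost is asymptotically negligible. They define an *oracle risk*, which governs the error of the best sampling design. Their learner approaches the risk of the best design that is constant on each stratum of a given partition. Under regularity assumptions, refining the partition then approaches the unrestricted oracle risk. They close by suggesting that the approach extends to ridge regression in a general Hilbert space.

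In this work we determine how far it extends when the ridge parameter decreases with the target error, as it must for the learner to be consistent. Let $\epsilon$ be the target error, $\rho$ the oracle risk, $d$ the effective dimension, $K$ the number of strata and $\nu$ the misspecification. The oracle needs $O(\rho/\epsilon)$ labels. We prove that for $1\le\rho\le d\le1/\epsilon$, the minimax label complexity of a learner is of order
$$
\frac{\rho}{\epsilon}+\Big(\frac{\rho\,d\,\kappa}{\epsilon^2}\Big)^{1/3},
\qquad
\kappa=\min\Big\{K,\ d\Big(1+\frac{\nu}{\epsilon}\Big),\ \frac{\sqrt{\rho d}}{\epsilon}\Big\}.
$$

For a fixed distribution and a fixed partition, the second term is eventually negligible. Against the unrestricted oracle it can change the exponent. Suppose that the oracle risk is bounded, and that the covariance operator satisfies $\operatorname{tr}\Sigma^\gamma\le1$ for some $\gamma\in(0,1]$. The oracle then has error $O(1/m)$ after $m$ labels. The best exponent $r$ for which a learner can have error $O(m^{-r})$ is as follows, even if the constant may depend on the distribution.

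| | one label per example | repeated labels allowed |
|---|---|---|
| misspecified | $2/(2+\gamma)$ | $2/(2+\gamma)$ |
| well specified | $2/(2+\gamma)$ | $\min\{1,\ 3/(2+2\gamma)\}$ |

Thus the oracle rate is attainable in only one of the four cases, and there exactly when $\gamma\le1/2$.

Active least squares has mostly been studied through bounds that do not depend on where the noise lies. Chen and Price (2019) show that $O(d/\epsilon)$ labels give relative error $\epsilon$. Devvrit et al. (2021) replace $d$ by the effective dimension for ridge regression, and Gajjar et al. (2026) treat general constraints. Both also prove worst-case lower bounds. On the classes above, these guarantees give the exponent $1/(1+\gamma)$, which is also the classical passive exponent (Caponnetto and De Vito, 2007). Designs that adapt to unknown noise have been analyzed for a smooth noise level on an interval (Efromovich, 2007), for a parametric noise model (Chaudhuri et al., 2017), and for finitely many points in a well-specified model (Fontaine et al., 2021). Closest in technique is the work of Carpentier and Munos (2012) on stratified estimation of a scalar mean. They use rare Bernoulli events to bound from below the pseudo-regret of an allocation. We borrow this source of hardness, and the power $2/3$ in the weighting of strata. Our lower bounds concern the leading term of the true error, for arbitrary estimators.

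**Outline** Section 2 gives the setting, and Section 3 the oracle bound. The main result, Theorem 4.1, is stated in Section 4, where its upper bound is proved. Its lower bound is proved in Section 5. Section 6 treats learners that label each example once. In Section 7 we derive the table for fixed distributions.

## 2 Setting and Preliminaries

Let $H$ be a separable, infinite-dimensional real Hilbert space with closed unit ball $W$. Labeled examples $(X,Y)$ follow a distribution $D$ with $\|X\|\le1$ and $|Y|\le1$. The marginal of $X$ is $D_X$, and we assume that $X$ is not almost surely zero. The loss of $w\in H$ is $L(w)=\mathbb E[(\langle w,X\rangle-Y)^2]$. Let $w_\star$ minimize $L$ over $W$, and let $L_\star=L(w_\star)$. The *excess loss* of $w$ is $L(w)-L_\star$. An $\epsilon$-minimizer of $L(w)+\epsilon\|w\|^2$ has excess loss at most $2\epsilon$, so our lower bounds also apply to the penalized form of ridge regression.

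The *misspecification* of $D$ is
$$\nu_D=\mathbb E\big[(\mathbb E[Y\mid X]-\langle w_\star,X\rangle)^2\big]\le 1,$$
and $D$ is *well specified* if $\nu_D=0$.

Let $\Sigma=\mathbb E[X\otimes X]$ and $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$. Since $W$ is convex,
$$\|w-w_\star\|_\Sigma^2\le L(w)-L_\star\qquad\text{for all }w\in W.\tag{1}$$
For $\lambda>0$ define
$$g_\lambda(x)=(\Sigma+\lambda I)^{-1/2}x,\qquad d_\lambda=\mathbb E\|g_\lambda(X)\|^2=\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big).$$
Here $\|g_\lambda(x)\|^2$ is the ridge leverage of $x$ (El Alaoui and Mahoney, 2015), and $d_\lambda$ is the effective dimension. The leverage is nonincreasing in $\lambda$, is at most $1/\lambda$, and grows by a factor of at most $8$ when $\lambda$ is divided by $8$.

A *learner* knows $D_X$ and may draw any finite number of unlabeled examples. It adaptively requests at most $m$ labels, and outputs some $\hat w\in H$. Each requested label is a fresh draw from the conditional distribution of $Y$. Unless stated otherwise, the same example may be labeled several times. A *single-label* learner requests at most one label for each example it draws. The two models coincide when $D_X$ is discrete, since the learner can wait for another copy of a point.

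All our upper bounds use Algorithm 1, a standard iteration on residuals. They differ only in how Step 1 is carried out.

> **Algorithm 1** Ridge regression in rounds
>
> **Input:** $\epsilon\in(0,1)$. Set $v\leftarrow0$.
>
> **For** $j=\lceil\log_2(1/\epsilon)\rceil-1,\dots,1,0$, with $\lambda=2^j\epsilon$:
>
> 1. From fresh labels, compute an estimate $\hat\theta$ of $\theta=\mathbb E[g_\lambda(X)R]$, where $R=Y-\langle v,X\rangle$.
> 2. Replace $v$ by a minimizer over $W$ of $Q(w)=\|w-v\|_\Sigma^2-2\langle\hat\theta,(\Sigma+\lambda I)^{1/2}w\rangle$.
>
> **Output:** $v$.

Note that $|R|\le2$. We write $\Delta=\|v-w_\star\|_\Sigma^2$ for the error at the start of a round.

**Lemma 2.1.** *Suppose that in each round, $\mathbb E\Delta\le16\lambda$ implies $\mathbb E\|\hat\theta-\theta\|^2\le4\lambda$. Then the output has expected excess loss at most $8\epsilon$.*

*Proof.* Let $v^+$ be the minimizer in Step 2, and let $z=v^+-w_\star$. By convexity of $W$, $Q(w_\star)\ge Q(v^+)+\|z\|_\Sigma^2$. Up to an additive constant, $L(w)-Q(w)=2\langle\hat\theta-\theta,(\Sigma+\lambda I)^{1/2}w\rangle$. Hence
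$$L(v^+)-L_\star\le2\|\hat\theta-\theta\|\sqrt{\|z\|_\Sigma^2+\lambda\|z\|^2}-\|z\|_\Sigma^2\le\|\hat\theta-\theta\|^2+4\lambda .$$
In the first round $\Delta\le1\le16\lambda$. A round that starts with $\mathbb E\Delta\le16\lambda$ ends with expected excess loss at most $8\lambda$. By (1), this gives the required condition for the next round. ∎

## 3 An Oracle Bound for Ridge Regression

A *design* is a bounded probability density $\phi$ with respect to $D_X$. Examples can be drawn from it by rejection sampling, at no label cost. Following Sabato and Munos, with ridge leverage in place of leverage, define
$$\psi_\lambda(x)=\|g_\lambda(x)\|\cdot\mathbb E[(Y-\langle w_\star,X\rangle)^2\mid X=x]^{1/2}.$$
For a partition $\mathcal A=\{A_1,\dots,A_K\}$ of the domain, with $p_i=\mathbb P[X\in A_i]$, define the norm
$$|h|_{\mathcal A}=\sum_i\sqrt{p_i\,\mathbb E[h(X)^2\,\mathbb I[X\in A_i]]}.$$
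By Cauchy–Schwarz, $\mathbb E|h|\le|h|_{\mathcal A}\le(\mathbb Eh^2)^{1/2}$. The stratified and the unrestricted *oracle risks* are
$$\rho^\star_{\mathcal A}(\lambda)=|\psi_\lambda|_{\mathcal A}^2,\qquad\rho^\star(\lambda)=(\mathbb E\psi_\lambda)^2 .$$
They are the minima of $\mathbb E[\psi_\lambda^2/\phi]$ over designs that are constant on strata, and over all designs, respectively (with $0/0=0$). Their values at $\lambda=0$ are defined as increasing limits, and have the same form as the oracle risks of Sabato and Munos. We include the unrestricted case by writing $K=\infty$ and $|h|_{\mathcal A}=\mathbb E|h|$.

Suppose that $\rho^\star_{\mathcal A}(\epsilon)\le\rho$, where $\rho\ge1$, and consider a round of Algorithm 1. Abbreviate $g=g_\lambda$, and let $\chi(x)=\|g(x)\|\,\mathbb E[R^2\mid X=x]^{1/2}$. Let $\phi$ be a design that is positive wherever $g\ne0$. If $\hat\theta$ is the average of $g(X)R/\phi(X)$ over $t$ draws from $\phi$, then, given $v$,
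$$\mathbb E\|\hat\theta-\theta\|^2\le\mathbb E[\chi^2/\phi]/t.\tag{2}$$
Since $\lambda\ge\epsilon$, the triangle inequality gives
$$\chi(x)\le\psi_\epsilon(x)+\lambda^{-1/2}|\langle v-w_\star,x\rangle|.\tag{3}$$
Therefore, if $\mathbb E\Delta\le16\lambda$,
$$\mathbb E_X\chi\le|\chi|_{\mathcal A}\le S_0:=\sqrt\rho+\sqrt{\Delta/\lambda},\qquad\mathbb ES_0^2\le25\rho.\tag{4}$$

**Lemma 3.1.** *Let $\rho\ge\max\{1,\rho^\star_{\mathcal A}(\epsilon)\}$. Given a design $\phi^\star$ that attains $\rho^\star_{\mathcal A}(\epsilon)$, a single-label learner achieves expected excess loss at most $8\epsilon$ with $O(\rho/\epsilon)$ labels.*

*Proof.* Use $\phi=(1+\phi^\star)/2$. By (3), $\mathbb E[\chi^2/\phi]\le4\rho+4\Delta/\lambda$, whose mean is at most $68\rho$. By (2), $\lceil17\rho/\lambda\rceil$ labels in each round suffice for Lemma 2.1. Their sum is $O(\rho/\epsilon)$. ∎

In particular, if $\rho^\star(0)<\infty$ then the oracle converges at rate $1/m$, whatever the spectrum of $\Sigma$.

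## 4 Active Learning without the Oracle

We now remove the oracle. The learner is given $D_X$, the partition, and the numerical parameters in the following theorem, which is our main result.

**Theorem 4.1.** *There are universal constants $c,C>0$ with the following property. Let $0<\epsilon\le2^{-12}$, $1\le\rho\le d\le1/\epsilon$, $K\in\mathbb N\cup\{\infty\}$ and $\nu\in[0,1]$. Let $\mathcal D$ be the class of pairs $(D,\mathcal A)$ with at most $K$ strata such that*
$$\rho^\star_{\mathcal A}(\epsilon)\le\rho,\qquad d_\epsilon\le d,\qquad\nu_D\le\nu .$$
*Define*
$$\kappa=\min\Big\{K,\ d\Big(1+\frac\nu\epsilon\Big),\ \frac{\sqrt{\rho d}}\epsilon\Big\},\qquad M=\frac\rho\epsilon+\Big(\frac{\rho d\kappa}{\epsilon^2}\Big)^{1/3}.$$

*(i) Some learner with at most $CM$ labels has expected excess loss at most $\epsilon$ on every member of $\mathcal D$.*

*(ii) Every learner with at most $cM$ labels has expected excess loss at least $2\epsilon$ on some member of $\mathcal D$.*

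The oracle bound $\rho/\epsilon$ is therefore attainable exactly when $\kappa=O(\rho^2/(d\epsilon))$. For a fixed distribution, $\epsilon d_\epsilon\to0$ as $\epsilon\to0$, because $\Sigma$ has finite trace. So any fixed partition eventually meets this condition, and in that sense the guarantee of Sabato and Munos does extend. The condition also limits how fast the partition can usefully be refined.

The three values of $\kappa$ correspond to three strategies. The first uses the given strata. The second draws a random set of points and treats each of them as a stratum, and it is the only one that labels an example more than once. The third makes no attempt to locate the noise. The first two rely on the next lemma, proved in Appendix A.

**Lemma 4.2.** *Suppose that there are $n$ sources, and that a call to source $i$ returns an independent copy of a random vector $Z_i\in H$, with a known bound $\|Z_i\|\le b_i$. Let $S=\sum_i(\mathbb E\|Z_i\|^2)^{1/2}$, which is unknown, and let $B=\sum_ib_i$. With $2t$ calls one can compute an unbiased estimate of $\sum_i\mathbb EZ_i$ whose mean squared error is at most*
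$$\frac{3S^2}t+\frac{4SB\sqrt n}{t^{3/2}} .$$

*Proof of Theorem 4.1(i).* It suffices to reach expected excess loss $8\epsilon$. Indeed, $\mathcal D$ is contained in the class with parameters $(\epsilon/8,8\rho,8d,K,\nu)$, whose value of $M$ is larger by at most a constant factor.

In each round of Algorithm 1 we use at most $2t$ labels, where
$$t=\Big\lceil150\Big(\frac\rho\lambda+\Big(\frac{\rho d\kappa}{\lambda^2}\Big)^{1/3}\Big)\Big\rceil .$$
The total is $O(M)$. We assume $\mathbb E\Delta\le16\lambda$ and verify the condition of Lemma 2.1. Throughout, $\mathbb E\|g\|\le\sqrt{d_\lambda}\le\sqrt d$.

*Case $\kappa=K$.* Let $\beta_i=\mathbb E[\|g\|\,\mathbb I_{A_i}]$, and discard the strata with $\beta_i=0$. Source $i$ draws $X$ from the design
$$\phi_i=\tfrac12\,\mathbb I_{A_i}\cdot\big(1/p_i+\|g\|/\beta_i\big),$$
labels it, and returns $Z_i=g(X)R/\phi_i(X)$. Then
$$\textstyle\sum_i\mathbb EZ_i=\theta,\qquad\|Z_i\|\le4\beta_i,\qquad\mathbb E\|Z_i\|^2\le2p_i\,\mathbb E[\chi^2\,\mathbb I_{A_i}].$$
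Thus $S^2\le2S_0^2$ and $B^2\le16d$. The number of sources is at most $17\kappa$. By Lemma 4.2 and (4), the mean squared error is at most
$$\frac{150\rho}t+\frac{475\sqrt{\rho d\kappa}}{t^{3/2}}\le2\lambda.\tag{5}$$

*Case $\kappa=d(1+\nu/\epsilon)$.* Draw $n=\lceil16\kappa\rceil$ unlabeled points $x_1,\dots,x_n$ from the design $\phi=\|g\|^2/d_\lambda$. Source $i$ requests a new label at $x_i$ and returns $Z_i=g(x_i)R/(n\phi(x_i))$. Take $b_i=2\|g(x_i)\|/(n\phi(x_i))$.

The vector $\bar\theta=\sum_i\mathbb E[Z_i\mid x_i]$ is an average of $n$ independent vectors with mean $\theta$. Each has second moment at most $d\,\mathbb E[\mathbb E[R\mid X]^2]\le2d(\nu+\Delta)$. Since $n\ge16d(1+\nu/\lambda)$,
$$\mathbb E\|\bar\theta-\theta\|^2\le2d(\nu+16\lambda)/n\le2\lambda .$$
Similarly, $S$ and $B$ are averages of $n$ independent copies of $\chi/\phi$ and of $2\|g\|/\phi$. Both of these variables have second moment at most $4d$ under the design. Given $v$, it follows that
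$$\mathbb ES^2\le S_0^2+4d/n\le2S_0^2,\qquad\mathbb EB^2\le4d+4d/n\le16d .$$
Apply Lemma 4.2 conditionally on the points, and bound $\mathbb E[SB]$ by Cauchy–Schwarz. Since $n\le17\kappa$, the bound (5) holds for $\mathbb E\|\hat\theta-\bar\theta\|^2$. The estimate is conditionally unbiased for $\bar\theta$, so the two squared errors add up to at most $4\lambda$.

*Case $\kappa=\sqrt{\rho d}/\epsilon$.* Use (2) with $\phi=\|g\|/\mathbb E\|g\|$. Since $\chi\le2\|g\|$, we have $\mathbb E[\chi^2/\phi]\le2\sqrt d\,S_0$. Here $t\ge150\sqrt{\rho d}/\lambda$, so the mean squared error is at most $10\sqrt{\rho d}/t\le\lambda$. ∎

## 5 A Matching Lower Bound

Set $\delta=2^{12}\epsilon\le1$. In this section and the next, we replace $d$ by the largest power of two not exceeding $\min\{d,1/\delta\}$, and then replace $\rho$ by $\min\{\rho,d\}$. This shrinks the class, and changes each of $d$, $\rho$ and $M$ by at most a universal factor. We now have $1\le\rho\le d\le1/\delta$.

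The information argument is an adaptive variant of the method of Assouad (1983). Let $\xi_1,\dots,\xi_s$ be independent uniform signs. Let $\omega$ be independent of the signs and contain all other randomness, including that of the learner. Suppose that each query belongs to one *block* $b\in[s]$, and that its answer is a function of $\omega$, the earlier answers and $\xi_b$. Call the query *revealing* if the two values of $\xi_b$ give different answers.

**Lemma 5.1.** *Let $t>0$. Suppose that for each block, with probability at least $3/4$ none of the first $\lfloor t\rfloor$ queries to it is revealing. Let $w=\sum_b\xi_bz_b$, where the $z_b\in H$ depend only on $\omega$ and $\|z_b\|^2=\alpha/s$. Then every learner with at most $st/4$ queries has $\mathbb E\|\hat w-w\|^2\ge\alpha/2$.*

*Proof.* Let $U$ be the set of blocks that receive no revealing query. At most $s/4$ blocks receive more than $t$ queries, so $\mathbb E|U|\ge s/2$. Condition on $\omega$ and on all the answers. This determines $\hat w$ and $U$. A revealing query fixes the sign of its block, and the other queries impose no constraint. Hence the signs in $U$ remain independent and uniform, and the conditional variance of $w$ is $|U|\alpha/s$. ∎

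We now construct the hard distributions. Let $n$ and $s$ be powers of two, and let
$$N=\max\{d,n,s\},\qquad T=\sqrt{sd/(16\epsilon)},\qquad q=N/T .$$
Assume that $N\le T$. Split the *atoms* $1,\dots,N$ into equal consecutive groups in three ways: into $d$ *directions*, into $n$ strata, and into $s$ blocks. Let $j(i)$ be the direction of atom $i$, and let $e_1,\dots,e_d\in H$ be orthonormal.

Choose distinct probabilities $\mu_i\in[\frac1{2N},\frac2N]$ that sum to one, and let $u_i=(2N\mu_i)^{-1/2}\in[\frac12,1]$. With probability $\mu_i$, the example is
$$X=u_i\sqrt{d\delta}\;e_{j(i)},\qquad Y=u_iZ .$$
The factors $u_i$ serve only to make the atoms distinct points. In each block $b$, choose independently a uniform *live* atom $i_b$ and a uniform sign $\xi_b$. At atom $i_b$, let $Z=\xi_b$ with probability $q$ and $Z=0$ otherwise. At all other atoms, let $Z=0$.

We also use a *merged* version, in which $n=1$ and $\mu_i=1/N$ for all $i$. There, atoms with the same direction are the same point.

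In both versions $\mu_iu_i^2=1/(2N)$. So $\Sigma=(\delta/2)I$ on the span of $e_1,\dots,e_d$, and $L$ is minimized over $H$ by
$$w=\frac1T\sqrt{\frac d\delta}\,\sum_b\xi_be_{j(i_b)}=\frac1{16\sqrt s}\sum_b\xi_be_{j(i_b)} .$$
The *prior* is the law of this random distribution, conditioned on the event $\mathcal G=\{\|w\|\le1/2\}$. On $\mathcal G$ we may take $w_\star=w$. The marginal and the partition are not random.

**Lemma 5.2.** *Every distribution in the support of the prior satisfies*
$$\sqrt{\rho^\star_{\mathcal A}(0)}\le\tfrac12+\sqrt{16\epsilon T\min\{1,2s/n\}},\qquad\nu_D\le8\epsilon N/d .$$
*If $N=d$, or in the merged version, then $\nu_D=0$. On average over the prior, every learner with at most $T/16$ labels has*
$$\mathbb E\min\{L(\hat w)-L_\star,\ 2^{12}\epsilon\}\ge2\epsilon.\tag{6}$$

*Proof.* On the support, $\|g_\lambda(x)\|^2\le2d$ for all $\lambda$. Hence
$$\psi_\lambda(x)\le\sqrt{2d}\,|\langle w,x\rangle|+\sqrt{2d\,\mathbb E[Y^2\mid X=x]} .$$
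The first term has second moment $d\delta\|w\|^2\le1/4$. The second term has second moment $2d\cdot sq/(2N)=16\epsilon T$. It vanishes outside the strata that contain a live atom, and these have total mass at most $\min\{1,2s/n\}$. Cauchy–Schwarz over these strata gives the bound on the oracle risk.

Next, $\nu_D\le\mathbb E[\mathbb E[Y\mid X]^2]\le sq^2/(2N)=8\epsilon N/d$. If $N=d$, or in the merged version, the support has one point in each direction, so $\mathbb E[Y\mid X]=\langle w,X\rangle$.

For (6), allow the learner to query any atom. This covers the merged version, where a label is obtained by querying a uniformly random atom of the given direction. We first work without conditioning on $\mathcal G$. Let $\omega$ contain the live atoms and, for each block, a sequence of coins of bias $q$, one for each query to that block. A query is revealing exactly when its answer is nonzero.

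Fix a block $b$, and condition on everything except its live atom and its coins. Until the first nonzero answer in $b$, the run agrees with the run in which $b$ always answers zero. In that run the queried atoms are fixed. Each query to $b$ hits the live atom and has a successful coin with probability $(s/N)q=s/T$. So Lemma 5.1 applies with $t=T/(4s)$ and $\alpha=2^{-8}$.

Let $\tilde w$ be the projection of $\hat w$ onto the ball of radius $1/2$ in the span of $e_1,\dots,e_d$. The lemma gives $\mathbb E\|\tilde w-w\|^2\ge\alpha/2$. Expanding in the signs shows that $\mathbb E\|w\|^4\le3\alpha^2$. Outside $\mathcal G$ we have $\|\tilde w-w\|^2\le4\|w\|^2\le16\|w\|^4$. Therefore
$$\mathbb E\big[\|\tilde w-w\|^2\mid\mathcal G\big]\ge\alpha/2-48\alpha^2\ge\alpha/4 .$$
On $\mathcal G$, the quantity $(\delta/2)\|\tilde w-w\|^2$ is at most $L(\hat w)-L_\star$, and also at most $\delta$. Since $\alpha\delta/8=2\epsilon$, (6) follows. ∎

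It remains to choose $n$ and $s$.

*Proof of Theorem 4.1(ii).* Write $M=M_1+M_2$, where $M_1=\rho/\epsilon$.

If $M_1\ge M_2$, use the merged version and let $T_0=\rho/(64\epsilon)$.

If $M_1<M_2$, then $\kappa>\rho^2/(d\epsilon)\ge2^{12}$. Let $n$ be the power of two in $(2^{-8}\kappa,2^{-7}\kappa]$, so that $n\le K$, and let $T_0=(2^{-11}\rho dn/\epsilon^2)^{1/3}$.

In both cases $T_0/\sqrt2\ge2^{-7}\max\{M_1,M_2\}$. For $s=1$ we have $d\le T\le2^{-8}/\epsilon\le T_0$, and doubling $s$ multiplies $T$ by $\sqrt2$. We can therefore choose $s$ so that
$$T_0/\sqrt2\le T\le T_0,\qquad T\ge d,\qquad T\ge2^{-7}\max\{M_1,M_2\}.$$
We check that $N\le T$ and that the prior is supported on $\mathcal D$, using $s=16\epsilon T^2/d$. Note that $d_\epsilon\le d$, because $\Sigma$ has rank $d$.

In the first case $16\epsilon T\le\rho/4$. Hence $s/T\le\rho/(4d)\le1$, and $N\le T$. Lemma 5.2 gives $\nu_D=0$ and $\sqrt{\rho^\star_{\mathcal A}(0)}\le\frac12+\frac12\sqrt\rho\le\sqrt\rho$.

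In the second case
$$32\epsilon Ts/n=2^9\epsilon^2T^3/(dn)\le\rho/4 .$$
Since $32\epsilon T\ge\rho/4$, this implies $s\le n$. From $n\le2^{-7}\sqrt{\rho d}/\epsilon$ we get $T_0\ge2n$. Thus $N=\max\{d,n\}\le T$, and the last display gives $\rho^\star_{\mathcal A}(0)\le\rho$ as before. If $n\le d$ then $\nu_D=0$. Otherwise $d<n\le2^{-7}d(1+\nu/\epsilon)$, so $\nu\ge\epsilon$ and $\nu_D\le8\epsilon n/d\le(\epsilon+\nu)/16\le\nu$.

Finally, $T/16\ge2^{-12}M$, and the claim follows from (6). ∎

## 6 Learning with One Label per Example

For $K=\infty$, Theorem 4.1 gives order $\sqrt{\rho d}/\epsilon$ under arbitrary misspecification, and order $\rho/\epsilon+(\rho d^2/\epsilon^2)^{1/3}$ in the well-specified model. The second bound uses repeated labels. We now show that without them the advantage of a well-specified model is at most logarithmic.

**Theorem 6.1.** *There is a universal constant $c>0$ with the following property. Let $\mathcal D$ be as in Theorem 4.1, with $K=\infty$ and $\nu=0$. Every single-label learner with at most*
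$$\frac{c\sqrt{\rho d}}{\epsilon\log^2(2d)}$$
*labels has expected excess loss at least $2\epsilon$ on some member of $\mathcal D$.*

A learner that labels each point once sees only a mixture of the noise distributions at nearby points. The next lemma, proved in Appendix B, gives a mixture whose components all have the same mean and have small standard deviation on average. Still, the sign of that mean is hard to detect.

**Lemma 6.2.** *Let $J\ge0$ be an integer, $\tau=1/(2^{J+2}-2)$ and $0<a\le\tau$. There is a distribution $P$ on $[-1,1]$ with the following properties.*

*(a) $P$ is a finite mixture of distributions with mean $a$, whose standard deviations have weighted average at most $4\tau(J+1)$.*

*(b) The Kullback–Leibler divergence between $P$ and its reflection about $0$ is at most $2a^2/\tau$.*

*Proof of Theorem 6.1.* Let $J$ be minimal such that $\tau\le\sqrt{\rho/d}$. Then $J+1=O(\log(2d))$ and $\tau\ge\frac13\sqrt{\rho/d}$. Since $d\le1/\delta$, we have $a:=4\sqrt\epsilon\le\tau$. Let $k=\lfloor d/(128(J+1)^2)\rfloor$. If $k=0$ then $d$ is bounded by a universal constant, and the claim follows from Theorem 4.1(ii). So assume $k\ge1$.

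*The ideal problem.* Draw independent uniform signs $\xi_1,\dots,\xi_k$. An example is
$$X=u\sqrt{k\delta}\;e_b,\qquad Y=u\,\xi_bZ,$$
where $b$ is uniform in $[k]$, $u$ is uniform in $[\frac12,1]$, and $Z\sim P$, all independent. Then $\Sigma=\frac7{12}\delta I$ on the span of $e_1,\dots,e_k$. The problem is well specified, with $w_\star=\frac1{16\sqrt k}\sum_b\xi_be_b$.

Let $t=\tau/(16a^2)$. By Pinsker's inequality, an i.i.d. sequence from $P$ and one from its reflection can be coupled so that their first $\lfloor t\rfloor$ terms agree with probability at least $3/4$. For each direction $b$, include such a pair in $\omega$. Answer the queries in direction $b$ using the successive terms of the sequence selected by $\xi_b$. Lemma 5.1 applies with $s=k$ and $\alpha=2^{-8}$. Projecting $\hat w$ as in the proof of Lemma 5.2, we find that every learner with at most $kt/4$ labels has
$$\mathbb E\min\{L(\hat w)-L_\star,\ 2^{12}\epsilon\}\ge(\delta/2)(\alpha/2)=4\epsilon.\tag{7}$$
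The budget $kt/4=2^{-10}k\tau/\epsilon$ is at least the one in the theorem, for a suitable $c$.

*The refined problem.* The oracle risk of the ideal problem may be too large, so we separate the components of the mixture. In each direction, cut the range of $u$ into $G$ equal cells. Assign to each cell, independently and according to the mixture weights, one component of $P$. On that cell, draw $Z$ from the assigned component. The result is well specified, with the same marginal and the same $w_\star$.

By the law of large numbers, with probability tending to one as $G\to\infty$, the average standard deviation over the cells is at most $8\tau(J+1)$. Condition the assignment on this event. Since $\|g_\lambda(x)\|^2\le2k$,
$$\sqrt{\rho^\star(0)}\le\sqrt{2k}\cdot8\tau(J+1)\le\tau\sqrt d\le\sqrt\rho,$$
so the refined problem lies in $\mathcal D$.

Fix a single-label learner. Before the conditioning, its runs on the ideal and on the refined problem can be coupled to agree until two labeled examples share a cell. In the ideal run, whose law does not depend on $G$, the labeled examples are almost surely distinct. So the probability of a shared cell tends to zero as $G\to\infty$. The effect of the conditioning also vanishes.

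Hence the joint law of the signs and $\hat w$ converges in total variation to the ideal one. For large $G$, the expectation in (7) is at least $2\epsilon$ for the refined problem. ∎

## 7 Rates for a Fixed Distribution

The hard distributions above depend on the label budget. This leaves open the possibility that a learner approaches the oracle on each fixed distribution, for instance by refining its partition as the budget grows. We now rule this out.

For $\gamma\in(0,1]$, let $\mathcal P_\gamma$ be the set of distributions with $\operatorname{tr}\Sigma^\gamma\le1$ and $\rho^\star(0)\le1$. By Lemma 3.1, the oracle has expected excess loss $O(1/m)$ on $\mathcal P_\gamma$. In this section a learner specifies a procedure for each budget $m$.

**Theorem 7.1.** *Consider either $\mathcal P_\gamma$ or its well-specified members, and either general or single-label learners. Let $r=\min\{1,3/(2+2\gamma)\}$ for general learners on well-specified distributions, and let $r=2/(2+\gamma)$ in the other three cases.*

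*(i) Some learner has expected excess loss $O(m^{-r})$, uniformly over the class.*

*(ii) There is a marginal such that, for every learner, some distribution in the class with this marginal forces expected excess loss at least $m^{-r-o(1)}$ along an infinite sequence of budgets $m$.*

The proof of (ii) combines hard problems at infinitely many scales, in the manner of the strong minimax lower bounds of Antos and Lugosi (1998).

*Proof.* Since $x/(x+\lambda)\le(x/\lambda)^\gamma$, we have $d_\epsilon\le\epsilon^{-\gamma}$ on $\mathcal P_\gamma$. Apply Theorem 4.1 with $\rho=1$, $d=\epsilon^{-\gamma}$ and $K=\infty$. For $\nu=1$, $M$ is of order $\epsilon^{-1-\gamma/2}$, and the learner uses the third strategy, which is single-label. For $\nu=0$, $M=\epsilon^{-1}+\epsilon^{-2(1+\gamma)/3}$. This proves (i).

For (ii), consider first general learners. Their lower bound on $\mathcal P_\gamma$ also covers single-label learners on $\mathcal P_\gamma$. For $j\ge1$ let
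$$\epsilon_j=2^{-12-j^2},\qquad\beta_j=2^{-12-j/\gamma}.$$
Draw $D_1,D_2,\dots$ independently from the priors of Section 5, with accuracy $\epsilon_j$ and the parameters above, and place them on mutually orthogonal subspaces. Then (6) holds for $D_j$ at a budget $m_j=\epsilon_j^{-1/r+o(1)}$.

Define $D$ as follows. With probability $\beta_j$, draw $(X,Y')$ from $D_j$ and output $(X,\beta_jY')$. With the remaining probability, output $(0,0)$. The marginal of $D$ is not random.

The covariance of $D_j$ has rank at most $\epsilon_j^{-\gamma}$ and eigenvalues at most $2^{12}\epsilon_j$. Hence $\operatorname{tr}\Sigma^\gamma\le\sum_j(2^{12}\beta_j)^\gamma=1$. If $w_j$ is the minimizer for $D_j$, then $w_\star=\sum_j\beta_jw_j\in W$. On component $j$, the unregularized leverage is multiplied by $1/\beta_j$ and the residual by $\beta_j$, so $\sqrt{\rho^\star(0)}\le\sum_j\beta_j^{3/2}\le1$. Thus $D\in\mathcal P_\gamma$, and $D$ is well specified if every $D_j$ is. Writing $\mathcal E_j\ge0$ for the excess loss under $D_j$,
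$$L(\hat w)-L_\star=\sum_j\beta_j^3\,\mathcal E_j(\hat w/\beta_j).\tag{8}$$

Fix a learner, let $\hat w_m$ be its output at budget $m$, and define
$$V_j=\epsilon_j^{-1}\,\mathbb E\big[\min\{\mathcal E_j(\hat w_{m_j}/\beta_j),\ 2^{12}\epsilon_j\}\ \big|\ D\big].$$
A learner for $D$ yields a learner for $D_j$, by simulating the other components. So $\mathbb EV_j\ge1$ by (6). Since $0\le V_j\le2^{12}$, the reverse Fatou lemma gives $\mathbb E\limsup_jV_j\ge1$. Hence some $D$ has $V_j\ge1/2$ for infinitely many $j$. For these $j$, (8) bounds the expected excess loss from below by $\beta_j^3\epsilon_j/2=m_j^{-r-o(1)}$.

It remains to treat single-label learners on well-specified distributions. Build $D$ in the same way from the ideal problems of Section 6, with the budgets $m_j$ of that section, omitting the finitely many $j$ for which $k=0$. Fix a learner, and replace the ideal components by refined ones, one at a time.

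At step $j$, choose the number of cells so large that, for each budget $m_i$ with $i\le j$, the joint law of all the signs and the output changes by at most $2^{-12-j}$ in total variation. The coupling in Section 6 shows that this is possible. A run labels examples from only finitely many components, so these laws converge to the law under the fully refined prior.

At budget $m_j$, the fully refined law is therefore within $2^{-12}$ of a law in which component $j$ is ideal. By (7), $\mathbb EV_j\ge4-1\ge1$. Every fully refined distribution is well specified and lies in $\mathcal P_\gamma$, and the argument concludes as before. ∎

For $\gamma=1$ the condition on the spectrum always holds, and the exponents are $2/3$ and $3/4$. The exponent $2/3$ is attained by passive sampling: with $\phi\equiv1$ in (2), we have $\mathbb E\chi^2\le2S_0/\sqrt\lambda$, so $O(\epsilon^{-3/2})$ labels suffice. On $\mathcal P_1$, then, the oracle converges at rate $1/m$, while no active learner improves on the passive exponent.

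## 8 Discussion

Several questions remain. The bounds for single-label learners in the well-specified model differ by a factor of order $\log^2(2d)$, and we have not determined how their label complexity depends on a finite number of strata. Our learners are told a bound on the misspecification, and it would be useful to adapt to it. The lower bounds concern linear predictors, and nonlinear predictors might need fewer labels under misspecification. Finally, the hard distributions have labels that are bounded but occasionally far larger than their standard deviation. It is open which assumptions on the shape of the noise, such as bounded kurtosis within strata, are needed to restore the oracle rate in infinite dimension.

## A Proof of Lemma 4.2

Discard the sources with $b_i=0$. Let $\sigma_i^2=\mathbb E\|Z_i\|^2$, and define
$$\pi_i=\frac{b_i^{2/3}}{\sum_jb_j^{2/3}},\qquad\Gamma=\Big(\sum_jb_j^{2/3}\Big)^{3/2}.$$
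Then $b_i=\Gamma\pi_i^{3/2}$, and $\Gamma\le B\sqrt n$ by Hölder's inequality.

In the first stage, make $t$ calls to sources drawn independently from $\pi$. Let $\hat\sigma_i^2$ be the sum of the squared norms returned by source $i$, divided by $t\pi_i$. Its mean is $\sigma_i^2$, and its variance is at most $b_i^2\sigma_i^2/(t\pi_i)$.

Call $i$ *underestimated* if $\hat\sigma_i^2<\sigma_i^2/2$. For $\sigma_i>0$, Chebyshev's inequality and $\min\{1,x\}\le\sqrt x$ give
$$\mathbb P[i\text{ is underestimated}]\le\min\Big\{1,\frac{4b_i^2}{t\pi_i\sigma_i^2}\Big\}\le\frac{2b_i}{\sigma_i\sqrt{t\pi_i}} .$$
Let $\hat S=\sum_i\hat\sigma_i$. By Jensen's inequality, $\mathbb E\hat S\le S$. Set $\hat\pi_i=\frac12(\pi_i+\hat\sigma_i/\hat S)$, or $\hat\pi=\pi$ if $\hat S=0$.

In the second stage, average $Z_I/\hat\pi_I$ over $t$ independent draws $I\sim\hat\pi$. Given the first stage, this estimate is unbiased, with mean squared error at most $t^{-1}\sum_i\sigma_i^2/\hat\pi_i$. An underestimated source contributes at most $2\sigma_i^2/\pi_i$ to the sum. Any other source contributes at most $2\sqrt2\,\hat S\sigma_i$. Therefore
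$$\mathbb E\sum_i\frac{\sigma_i^2}{\hat\pi_i}\le2\sqrt2\,S^2+\frac4{\sqrt t}\sum_i\frac{\sigma_ib_i}{\pi_i^{3/2}}\le3S^2+\frac{4S\Gamma}{\sqrt t}.$$
Dividing by $t$ completes the proof. ∎

## B Proof of Lemma 6.2

Let $P$ put mass $\tau+a/2$ at $1$, mass $\tau-a/2$ at $-1$, and mass $\tau2^j$ at each of $\pm2^{-j}$ for $j=1,\dots,J$. The total mass is $2\tau(2^{J+1}-1)=1$, and the mean is $a$. The distribution $P$ and its reflection differ only at $\pm1$, so their divergence is
$$a\ln\frac{\tau+a/2}{\tau-a/2}\le\frac{a^2}{\tau-a/2}\le\frac{2a^2}\tau .$$
This proves (b).

For (a), let $Z\sim P$, and for $0\le j\le J$ let
$$h_j=\mathbb E\big[(Z-a)\,\mathbb I[|Z|\ge2^{-j}]\big]=a\,\mathbb P[|Z|<2^{-j}]\in[0,a].$$
Let $P_j$ be the restriction of $P$ to $\{|z|\ge2^{-j}\}$, plus a mass of $h_j/(2^{-j-1}+a)$ at the point $-2^{-j-1}$. Then $\int(z-a)\,dP_j=0$. The added mass is at most $a2^{j+1}\le\tau2^{j+1}$, and it is zero for $j=J$. Hence, as measures,
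$$0=:P_{-1}\le P_0\le\dots\le P_J=P .$$
The difference $P_j-P_{j-1}$ is supported on $\{2^{-j},-2^{-j},-2^{-j-1}\}$ and has mass at most $4\tau2^j$. After normalization it has mean $a$ and standard deviation at most $2^{-j}$. These $J+1$ differences sum to $P$, and each contributes at most $4\tau$ to the weighted average of the standard deviations. ∎
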